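\documentclass[fleqn,10pt,oneside]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\renewcommand{\hat}{\widehat}

\begin{document}

\begin{center}
\begin{minipage}{5.5in}
In this paper, we give a short proof of the bound of Shen and Serkh for the
monomial coefficients of an interpolating polynomial over a simply connected
compact set in the complex plane, with the original hypotheses and
constants. The proof applies the maximum modulus principle once, to one
explicit function. It does not invoke the Bernstein--Walsh inequality or
split the interpolant into pieces. The same function also gives a smaller
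constant.
\end{minipage}

\vspace{0.5in}
\textbf{On the monomial coefficients of interpolating polynomials}

\vspace{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Suppose that a function $F$ is interpolated over a compact set
$\Omega\subset\C$ by a polynomial $P_N(z)=\sum_{k=0}^N a_kz^k$. The
coefficient vector $a^{(N)}:=(a_0,\dots,a_N)^T$ solves a Vandermonde system,
which is usually very ill-conditioned. Even so, the computed polynomial is
often accurate. Shen and Serkh \cite{ss} explain this by backward error
analysis: for a stable solver and good interpolation points, and until the
condition number reaches roughly the reciprocal of machine epsilon $u$, the
extra error is governed by $u\norm{a^{(N)}}_2$.

How large, then, is $\norm{a^{(N)}}_2$? The size of $P_N$ on $\Omega$ does
not settle the question. The polynomials $z^N$ and $T_N(z)$, where $T_N$ is
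the Chebyshev polynomial, both have maximum modulus one on $[-1,1]$, and
their leading coefficients are $1$ and $2^{N-1}$. The principal result of
\cite{ss}, Theorem~2.4 there, bounds $\norm{a^{(N)}}_2$ in terms of how well
$F$ is approximated by polynomials $Q_n$ of each degree $n\leq N$. Its proof
first derives a coefficient bound for a general polynomial from Parseval's
identity and the Bernstein--Walsh inequality, which is quoted from
\cite{walsh}. It then splits $P_N$ into the $N+2$ pieces
$Q_0$, $Q_1-Q_0$, \dots, $Q_N-Q_{N-1}$, $P_N-Q_N$, and estimates the
coefficient vector of each piece in its own degree.

We work instead with the single polynomial
\begin{align}
A(z,t):=t^NP_N(z)+(1-t)\sum_{n=0}^{N-1}t^nQ_n(z).
\label{for:intro}
\end{align}
The weights in \eqref{for:intro} add up to one, so $A$ can be compared
directly with $F$ on $\Omega$. A polynomial of degree $n$ always comes with
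the factor $t^n$, so $A$ stays bounded at infinity when $t$ decays like
$1/z$. Finally, $A(z,1)=P_N(z)$. With these three facts, one application of
the maximum modulus principle bounds $P_N$ on the unit circle. The analytic
work is the same as in the textbook proof of the Bernstein--Walsh inequality
alone, but its outcome is the entire theorem.

Section~\ref{sec:coeff} contains the proof, followed by an improvement of
the constant. Section~\ref{sec:app} recovers the other two theorems of
\cite{ss}. Section~\ref{sec:dis} describes the relation to earlier work.

\section{Monomial coefficients of interpolating polynomials}
\label{sec:coeff}

In this section, we bound the coefficients of a polynomial in
Theorem~\ref{thm:one}, and specialize to interpolants in
Theorem~\ref{thm:main}.

Throughout, $\Omega\subset\C$ is a simply connected compact set in the sense
required in \cite{ss}: it is connected, has more than one point, and has a
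connected complement. Thus, there is a conformal map $\Phi$ from
$\C\setminus\Omega$ onto $\{\abs{z}>1\}$ with a simple pole at infinity, and
$\log\abs{\Phi}$ is the Green's function of $\C\setminus\Omega$. We write
$\norm{F}_\Omega:=\sup_{z\in\Omega}\abs{F(z)}$, and $D_1$ for the open unit
disk.

\begin{definition}
\label{def:rho}
For $\rho>1$, let $E_\rho^o:=\Omega\cup\{z\notin\Omega:\abs{\Phi(z)}<\rho\}$.
Following \cite{ss}, set $\rho_*:=\inf\{\rho>1:D_1\subset E_\rho^o\}$.
\end{definition}

By continuity, $\abs{\Phi(w)}\leq\rho_*$ for all
$w\in\partial D_1\setminus\Omega$. We use the maximum modulus principle in
its usual exterior form: if $H$ is analytic in $\C\setminus\Omega$ and
bounded near infinity, and $\limsup\abs{H(z)}\leq M$ as
$z\to\partial\Omega$, then $\abs{H}\leq M$ in $\C\setminus\Omega$.

\begin{theorem}
\label{thm:one}
Let $F:\Omega\to\C$ be bounded, let $P_N(z)=\sum_{k=0}^Na_kz^k$ be any
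polynomial, and let $Q_0,\dots,Q_{N-1}$ be polynomials with
$\deg Q_n\leq n$. Then
\begin{align}
\norm{a^{(N)}}_2\leq M:=\norm{F}_\Omega+\rho_*^N\norm{F-P_N}_\Omega
+(1+\rho_*)\sum_{n=0}^{N-1}\rho_*^n\norm{F-Q_n}_\Omega.
\label{for:one}
\end{align}
\end{theorem}

\begin{proof}
Define $A$ by \eqref{for:intro}. Since $t^N+(1-t)\sum_{n<N}t^n=1$, we have,
for $z\in\Omega$,
\begin{align}
A(z,t)=F(z)+t^N(P_N-F)(z)+(1-t)\sum_{n=0}^{N-1}t^n(Q_n-F)(z).
\label{for:id}
\end{align}
Hence, $\abs{A(z,t)}\leq M$ whenever $z\in\Omega$ and $\abs{t}\leq\rho_*$.

Fix $w\in\partial D_1$. If $w\in\Omega$, then
$\abs{P_N(w)}=\abs{A(w,1)}\leq M$. Otherwise, put
\begin{align}
t(z):=\frac{\Phi(w)}{\Phi(z)},\qquad H(z):=A\bigl(z,t(z)\bigr).
\label{for:H}
\end{align}
The function $H$ is analytic in $\C\setminus\Omega$, and it is bounded near
infinity because $t(z)=O(1/z)$. Since $\abs{t(z)}\leq\rho_*$ and $A$ is
uniformly continuous on bounded sets, $\limsup\abs{H(z)}\leq M$ as
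$z\to\partial\Omega$. As $t(w)=1$, the maximum modulus principle gives
$\abs{P_N(w)}=\abs{H(w)}\leq M$. By Parseval's identity,
$\norm{a^{(N)}}_2^2=\frac{1}{2\pi}\int_0^{2\pi}\abs{P_N(e^{i\theta})}^2
\,\mathrm{d}\theta\leq M^2$.
\end{proof}

Now let $Z=\{z_0,\dots,z_N\}\subset\Omega$ consist of distinct points, with
Lagrange polynomials $\ell_j$. The Lebesgue constant of $Z$, i.e., the norm
of the interpolation operator on $C(\Omega)$, equals
$\Lambda_N=\max_{z\in\Omega}\sum_j\abs{\ell_j(z)}$. By Lagrange's formula,
\begin{align}
\norm{p}_\Omega\leq\Lambda_N\max_j\abs{p(z_j)}
\qquad\text{whenever }\deg p\leq N.
\label{for:leb}
\end{align}
The next statement is Theorem~2.4 of \cite{ss}.

\begin{theorem}[Shen and Serkh]
\label{thm:main}
Let $F:\Omega\to\C$, $\rho>1$ and $C_N\geq0$, and assume that polynomials
$Q_n$ with $\deg Q_n\leq n$ satisfy
\begin{align}
\norm{F-Q_n}_\Omega\leq C_N\rho^{-n},\qquad 0\leq n\leq N.
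\label{for:hyp}
\end{align}
If $P_N(z)=\sum_{k=0}^Na_kz^k$ interpolates $F$ on $Z$, then
\begin{align}
\norm{a^{(N)}}_2\leq\norm{F}_\Omega+C_N\Bigl(
\Lambda_N\Bigl(\frac{\rho_*}{\rho}\Bigr)^N
+2\rho_*\sum_{j=0}^{N-1}\Bigl(\frac{\rho_*}{\rho}\Bigr)^j+1\Bigr).
\label{for:main}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{for:hyp}, $F$ is bounded. Taking $p=P_N-Q_N$ in \eqref{for:leb}
gives $\norm{F-P_N}_\Omega\leq(\Lambda_N+1)C_N\rho^{-N}$. With
$q:=\rho_*/\rho$ and $S:=\sum_{j<N}q^j$, inequality \eqref{for:one} yields
\begin{align}
\norm{a^{(N)}}_2\leq\norm{F}_\Omega
+C_N\bigl(\Lambda_Nq^N+q^N+(1+\rho_*)S\bigr),
\end{align}
and $q^N=1+(q-1)S\leq1+(\rho_*-1)S$.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for
it.

\begin{remark}
\label{rem:bw}
Any proof of Theorem~\ref{thm:main} also proves the Bernstein--Walsh bound
$\max_{\partial D_1}\abs{p}\leq\rho_*^m\norm{p}_\Omega$ for polynomials $p$
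of degree $m$, so a step of at least that strength is unavoidable. To see
this, take $F=p^k$, $N=km$, $Q_n=0$ and $C_N=\rho^N\norm{F}_\Omega$. Let $Z$
maximize the modulus of the Vandermonde determinant, so that
$\norm{\ell_j}_\Omega\leq1$ and $\Lambda_N\leq N+1$. As $\rho\to1$,
inequality \eqref{for:main} gives
\begin{align}
\Bigl(\frac{1}{2\pi}\int_0^{2\pi}\abs{p(e^{i\theta})}^{2k}
\,\mathrm{d}\theta\Bigr)^{1/2}\leq3(km+1)\rho_*^{km}\norm{p}_\Omega^k.
\end{align}
It remains to take $k$th roots and let $k\to\infty$.
\end{remark}

\subsection{How small can the factor in front of the sum be?}
\label{sec:sharp}

The factor $1+\rho_*$ in \eqref{for:one} is the maximum of $\abs{1-t}$. If
we retain $\abs{1-t}$ until the maximum principle is applied, the same
function $H$ gives a better bound.

\begin{theorem}
\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:one}, inequality \eqref{for:one}
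holds with the factor $1+\rho_*$ replaced by $\sqrt{\rho_*^2-1}$.
\end{theorem}

\begin{proof}
Let $\alpha:=\norm{F}_\Omega+\rho_*^N\norm{F-P_N}_\Omega$ and
$\beta:=\sum_{n<N}\rho_*^n\norm{F-Q_n}_\Omega$. By \eqref{for:id},
$\abs{A(z,t)}\leq\alpha+\beta\abs{1-t}$ for $z\in\Omega$ and
$\abs{t}\leq\rho_*$. In particular, $\abs{P_N}\leq\alpha$ on $\Omega$.

For $w\in\partial D_1\setminus\Omega$, define $t(z)$ and $H(z)$ by
\eqref{for:H}; both extend analytically to infinity. Since
$\abs{t(z)}<\rho_*$, the harmonic function
\begin{align}
h(z):=1+\rho_*^2-2\operatorname{Re}t(z)
\end{align}
satisfies $h(z)>\abs{1-t(z)}^2$. The square root is concave, so $\sqrt h$ is
superharmonic. Thus, $\abs{H}-\beta\sqrt h$ is subharmonic in
$(\C\cup\{\infty\})\setminus\Omega$, and its upper limit at $\partial\Omega$
is at most $\alpha$. By the maximum principle for subharmonic functions (see
Section~2.3 in \cite{ransford}), it is at most $\alpha$ everywhere. At
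$z=w$, this reads $\abs{P_N(w)}\leq\alpha+\beta\sqrt{\rho_*^2-1}$, and we
conclude by Parseval's identity.
\end{proof}

\begin{remark}
No factor smaller than $\rho_*-1$ is valid in general. Let $r>1$ and
$\Omega=\{\abs{z}\leq1/r\}$, so that $\rho_*=r$, and take $N\geq1$,
$F=P_N=(rz)^N$ and $Q_n=0$. With a factor $K$ in place of $1+\rho_*$,
inequality \eqref{for:one} states that $r^N\leq1+K(r^N-1)/(r-1)$, i.e., that
$K\geq r-1$.
\end{remark}

\section{Applications}
\label{sec:app}

For completeness, we recover the two remaining theorems of \cite{ss}. Let
$V^{(N)}:=(z_j^k)_{j,k=0}^N$ be the Vandermonde matrix of $Z\subset\Omega$.

\subsection{The inverse of a Vandermonde matrix}

Given $f\in\C^{N+1}$, let $P_N$ be the polynomial with coefficient vector
$(V^{(N)})^{-1}f$. Theorem~\ref{thm:one} with $F=0$ and $Q_n=0$, followed by
\eqref{for:leb}, shows that
$\norm{(V^{(N)})^{-1}f}_2\leq\rho_*^N\norm{P_N}_\Omega
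\leq\rho_*^N\Lambda_N\norm{f}_2$. Therefore,
\begin{align}
\norm{(V^{(N)})^{-1}}_2\leq\rho_*^N\Lambda_N,
\label{for:inv}
\end{align}
which is Theorem~2.5 of \cite{ss}.

\subsection{The error of the computed interpolant}

Let $P_N$ interpolate a bounded function $F$ on $Z$, and let
$f^{(N)}:=(F(z_j))_{j=0}^N$. Assume that the computed polynomial $\hat P_N$
has a coefficient vector satisfying
\begin{align}
(V^{(N)}+\delta V^{(N)})\hat a^{(N)}=f^{(N)},\qquad
\norm{\delta V^{(N)}}_2\leq u\gamma_N,
\label{for:back}
\end{align}
for some $\gamma_N\geq0$. Then
$V^{(N)}(a^{(N)}-\hat a^{(N)})=\delta V^{(N)}\hat a^{(N)}$. The left-hand
side lists the values of $P_N-\hat P_N$ on $Z$, so \eqref{for:leb} gives
\begin{align}
\norm{F-\hat P_N}_\Omega\leq\norm{F-P_N}_\Omega
+u\gamma_N\Lambda_N\norm{\hat a^{(N)}}_2.
\label{for:err}
\end{align}
If $2u\gamma_N\norm{(V^{(N)})^{-1}}_2\leq1$, the same equation gives
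$\norm{a^{(N)}-\hat a^{(N)}}_2\leq\frac12\norm{\hat a^{(N)}}_2$, and so
\begin{align}
\tfrac23\norm{a^{(N)}}_2\leq\norm{\hat a^{(N)}}_2\leq2\norm{a^{(N)}}_2.
\label{for:comp}
\end{align}
Inequalities \eqref{for:err} and \eqref{for:comp}, together with their
combination, form Theorem~2.2 of \cite{ss}. The argument is the one given
there, with the triangle inequality in place of a perturbation lemma.

In particular, suppose that \eqref{for:back} holds and that
$2u\gamma_N\Lambda_N\rho_*^N\leq1$. By \eqref{for:inv}, we may use
\eqref{for:comp}, and Theorem~\ref{thm:sharp} then yields
\begin{align}
\norm{F-\hat P_N}_\Omega\leq2\norm{F-P_N}_\Omega
+2u\gamma_N\Lambda_N\Bigl(\norm{F}_\Omega
+\sqrt{\rho_*^2-1}\sum_{n=0}^{N-1}\rho_*^nd_n\Bigr),
\end{align}
where $d_n:=\inf_{\deg Q\leq n}\norm{F-Q}_\Omega$.

\section{Discussion}
\label{sec:dis}

The conditioning of the monomial basis has a long literature; see, for
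example, Gautschi \cite{gautschi} and Beckermann \cite{beck}. Shah and
Urschel \cite{shah} recently estimated inverses of Vandermonde matrices by
means of Parseval's identity and logarithmic potentials. The principle that
an ill-conditioned system gives accurate approximations when a small
coefficient vector fits the data is developed for frames by Adcock and
Huybrechs \cite{frame}. The closest work to this paper is that of Shen and
Serkh \cite{ss}. Theorem~\ref{thm:main}, the parameter $\rho_*$, and the
passage to the unit circle by Parseval's identity are all taken from there,
and theirs is the only earlier proof of the theorem that we know.

Their decomposition is a finite version of the telescoping series in the
converse half of the Bernstein--Walsh theorem (see \cite{walsh}, and
Section~4 in \cite{lev}). The Bernstein--Walsh inequality itself is
classically proved by applying the maximum principle to $p/\Phi^n$, a device
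associated with M.~Riesz \cite{riesz} (see Section~4.6 in \cite{walsh}). Our
function $H$ extends that device, and is a constant multiple of $P_N/\Phi^N$
when all the $Q_n$ vanish. The weights are also classical: for $\abs{t}<1$,
$A$ is the Abel mean of the sequence $Q_0,\dots,Q_{N-1},P_N,P_N,\dots$.

The two proofs are related by summation by parts, since the coefficients of
$A$ in powers of $t$ are the successive differences of this sequence.
Estimating those differences one at a time with the Bernstein--Walsh
inequality would also give \eqref{for:one}. Our contribution is to replace
the Abel parameter by $\Phi(w)/\Phi(z)$ and estimate the mean as a whole, a
step we have not seen elsewhere. This dispenses with the preliminary
inequality and the decomposition, and it preserves the factor $1-t$ on which
Theorem~\ref{thm:sharp} depends. It does require $\Phi$ to be single-valued.
That is automatic in the setting of \cite{ss}, but the argument, unlike the
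telescoping one, does not apply as written to disconnected sets.

\end{document}
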